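\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Global Forgetting in the Ensemble Square-Root Kalman Filter\\ at Every Ensemble Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble Kalman filters make sequential Bayesian inference affordable by
replacing the posterior covariance with a random matrix of rank $p$. When $p$ is
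below the state dimension, it has been open whether this matrix forgets its
initial value in polynomial time, even for linear models. We settle the question
for square-root filters with nondegenerate model noise. If the exact Kalman
covariance has trace at most $K$, in units of that noise, then the ensemble
covariance forgets in total variation within $\tilde O(pK)$ steps. This holds for
every $p\ge1$ and allows unstable, time-varying, partially observed models. The
bound is optimal up to logarithmic factors. We also give an explicit ensemble
size above which the inflated filter forgets its mean. The proofs rest on a power
iteration hidden in the filter.
\end{abstract}

\section{Introduction}
We study a randomized algorithm for inferring the states $x_k\in\R^n$ of the model
\begin{equation}\label{eqModel}
  x_k=A_{k-1}x_{k-1}+\xi_k,\qquad y_k=H_kx_k+\zeta_k,
\end{equation}
from the observations $y_k$. The noises $\xi_k\sim\mathcal N(0,Q_k)$ and
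$\zeta_k\sim\mathcal N(0,\Gamma_k)$ are independent, with $Q_k,\Gamma_k\succ0$.
The Kalman filter computes the posterior exactly, but stores an $n\times n$
covariance. An \emph{ensemble} filter~\cite{evensen} stores $p+1$ particles and
uses their sample covariance, of rank at most $p$. We consider the widely used
\emph{square-root} filters~\cite{eakf,etkf,tippett}. Typically $p$ is far smaller
than $n$.

A basic fact about the Kalman filter is that its covariance forgets the
prior~\cite{am,bougerol}. For a small ensemble this is much less clear. Its
covariance need not be close to the Kalman covariance, so perturbation arguments
do not apply. Moreover, without noise the rank-$p$ dynamics can have $\binom np$
fixed points, one for each choice of $p$ unstable directions to track. One might
fear that the filter stays with its first choice for an exponentially long time.

We show that it does not. Our starting point is the analysis of low-rank
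stochastic gradient descent by De~Sa, Olukotun and R\'e~\cite{alecton}, who
observed that a suitably normalized nonlinear update moves column spaces linearly.
Our results are these.
\begin{itemize}
\item The ensemble covariance forgets its initial value in $\tilde O(pK)$ steps,
  provided only that the \emph{exact} filter has covariance of trace at most $K$
  (Theorem~\ref{thmMain}). There is no condition on $p$, and no eigengap. Under full
  observation, a spectral norm replaces the trace and the bound is free of $n$.
\item For every $p$, some models require $\Omega(pK)$ steps (Theorem~\ref{thmLower}).
\item The mean of a small ensemble can be unstable. For time-invariant models we
  bound its growth rate by twice the information in one observation, divided by
  $p$. Inflation above this rate makes the mean forget too (Theorem~\ref{thmMean}).
\end{itemize}

\subsection{Related Work}
The closest work is that of Bishop and Del Moral~\cite{bdm,survey}. They prove
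exponential forgetting for the sample covariance of continuous-time ensemble
filters, when the ensemble is larger than the state dimension. They also point out
that applications lie in the opposite regime. More is known for
$n=1$~\cite{bdkr,horton}.

Tong, Majda and Kelly~\cite{tmk} prove geometric ergodicity at any fixed ensemble
size, including for square-root filters. They allow nonlinear models that satisfy
an observable energy condition. Their argument uses an abstract minorization and
gives no polynomial bound on the rate. To our knowledge, no such bound was known
for general $n$ and $p$.

Another line of work bounds the estimation error once the ensemble is large
compared with a suitable effective dimension, often with the help of inflation or
localization~\cite{mt,gs,csw}. Those are stronger conclusions under size
conditions, which Theorem~\ref{thmMain} does not have. For models \emph{without}
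noise, the relation between low-rank filters and the unstable subspace is studied
in~\cite{gth,bocquet}. There the column space simply follows the product of the
$A_k$.

We borrow several standard tools: path coupling~\cite{bd}, weighted total
variation distances~\cite{hm}, a Gaussian lower bound on
variance~\cite{cacoullos}, and the closure of Cauchy laws under projective
maps~\cite{mccullagh}. Uniform Poincar\'e inequalities for these laws on the circle
are known~\cite{bmz}; we prove the elementary version we need. Our
Lemma~\ref{lemSplit} resembles the triangular form of Sanger's rule~\cite{sanger}.
What we add is the coupling of filters in Lemma~\ref{lemSub}, and the arguments
that turn it into rates.

\section{Algorithmic Derivation}
Replacing $x_k$ by $Q_k^{-1/2}x_k$, we assume throughout that $Q_k=I$. Let
$S_k=H_k^T\Gamma_k^{-1}H_k$, which may be singular. All these matrices are
deterministic. Algorithm~\ref{alg} describes the filters we analyze. Its variants
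differ in how they choose the new ensemble. The value $\alpha=1$ means no inflation.

\begin{algorithm}[h]
\caption{Ensemble square-root filter}\label{alg}
\begin{algorithmic}
\REQUIRE $p+1$ particles in $\R^n$, and an inflation factor $\alpha\ge1$
\FOR{$k=0,1,2,\ldots$}
\STATE Let $\bar x_k$ and $\hat P_k$ be the sample mean and covariance (normalized by $1/p$).
\STATE Add an independent $\mathcal N(0,I)$ vector to each particle; call the new moments $\tilde x_k,\tilde P_k$.
\STATE Choose $p+1$ particles with mean
  $(I+\tilde P_kS_k)^{-1}(\tilde x_k+\tilde P_kH_k^T\Gamma_k^{-1}y_k)$ and covariance
  $\tilde P_k(I+S_k\tilde P_k)^{-1}$.
\STATE Multiply each particle by $A_k$, and scale deviations from the mean by $\alpha$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Multiply the $n\times(p+1)$ matrix of particles by an orthonormal basis of
$\mathbf 1^\perp$. This gives $Y_k\in\R^{n\times p}$ with $\hat P_k=Y_kY_k^T/p$. Put
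$B_k=\alpha A_k$ and $\Sigma_k=S_k/p$. Up to an orthogonal factor on the right,
\begin{equation}\label{eqUpdate}
  Z_k=Y_k+G_k,\qquad T_k=(I+Z_k^T\Sigma_kZ_k)^{1/2},\qquad Y_{k+1}=B_kZ_kT_k^{-1},
\end{equation}
where $G_k$ has independent standard normal entries and $\tilde P_k=Z_kZ_k^T/p$.
Since $G_k$ is rotation invariant, $\hat P_k$ is the same Markov chain for every
variant. It does not depend on the observed values, and it is independent of the
noise added to the mean.

Compare (\ref{eqUpdate}) with the Alecton update of~\cite{alecton},
\[
  Y_{k+1}=(I+\eta\tilde A_k)\,Y_k\,(I+\eta Y_k^TY_k)^{-1}.
\]
There the right-hand factor does not affect the column space, which therefore
follows a power iteration. In (\ref{eqUpdate}) we cannot discard $T_k^{-1}$, because
it sets the size of the iterate relative to the next noise. But a power iteration
reappears on the other side. Take a unit vector $v_0\in\R^p$ and let
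$v_{k+1}=T_kv_k/\norm{T_kv_k}$. With $z_k=Z_kv_k=Y_kv_k+G_kv_k$, we get
\begin{equation}\label{eqKey}
  Y_{k+1}v_{k+1}=\frac{B_kz_k}{\sqrt{1+z_k^T\Sigma_kz_k}}.
\end{equation}
The vector $G_kv_k$ is standard normal and independent of the past. So $Y_kv_k$ is an
exact rank-one instance of (\ref{eqUpdate}). One run thus contains a whole family of
smaller runs, whose labels move under the linear maps $T_k$.

\paragraph{Analysis}
We know nothing about the singular value gaps of the product of the $T_k$, so we
cannot show that this power iteration converges. We will only use that it is
linear. As in~\cite{alecton}, the rate will come from a bounded martingale.

\section{Convergence Analysis}
We write $\tv(U,U')$ for the total variation distance between the laws of $U$ and
$U'$, and $\norm\cdot$ for the Euclidean or spectral norm. The exact Kalman recursion,
with the same inflation, is
\begin{equation}\label{eqKalman}
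  P_0=0,\qquad P_{k+1}=B_k\big((P_k+I)^{-1}+S_k\big)^{-1}B_k^T.
\end{equation}
Here $P_k+I$ is the usual forecast covariance. We need \emph{one} of the following
conditions, with a parameter $K\ge1$.

\begin{condition}[Bounded Kalman Covariance]\label{condTrace}
$\tr P_k\le K$ for all $k$.
\end{condition}
\begin{condition}[Full Observation]\label{condFull}
$S_k\succ0$ and $\norm{B_kS_k^{-1}B_k^T}\le K$ for all $k$.
\end{condition}

\begin{theorem}\label{thmMain}
Let $n,p\ge1$, assume either condition, and set
\[
  \tau=1300\,pK\,\big(13+\log_2(pK)\big)^2 .
\]
For runs of Algorithm~\ref{alg} from any two initial ensembles, and all $k$,
\[
  \tv(\hat P_k,\hat P_k')\le 2p\,c_0\,2^{-k/\tau}.
\]
Here $c_0=1+(\tr\hat P_0+\tr\hat P_0')/(16K)$ under Condition~\ref{condTrace}, and
$c_0=1$ under Condition~\ref{condFull}.
\end{theorem}

By the Markov property, the same bound holds for the entire sequences of
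covariances and gains from time $k$ on. Appendix~\ref{appLower} shows that the factor
$pK$ in $\tau$ is necessary.

The mean obeys $\bar x_{k+1}=M_k\bar x_k+(\text{terms not involving }\bar x_k)$, where
\[
  M_k=A_k(I+\tilde P_kS_k)^{-1}.
\]
Suppose the model is time-invariant and satisfies Condition~\ref{condTrace}. Then
$P_k$ increases to a limit $P_\infty$, and we define
\[
  \mathcal I=\log\det\big(I+S(P_\infty+I)\big).
\]
This is twice the information that a new observation gives about the state, in
the steady state of the model with dynamics $\alpha A$.

\begin{theorem}\label{thmMean}
For such a model, any initial ensemble and any $j$, almost surely
\[
  \limsup_{k\to\infty}\frac1k\log\norm{M_{k-1}\cdots M_j}\le\frac{\mathcal I}{p}-\log\alpha .
\]
If $p\log\alpha>\mathcal I$, then any two runs on the same observation sequence can be
coupled so that, almost surely, their covariances eventually coincide and the
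difference of their means tends to zero exponentially.
\end{theorem}

\subsection{Martingale Technique}
Here is the idea behind Theorem~\ref{thmMain}; the proof is in
Appendix~\ref{appMain}. We change one column of $Y_0$ at a time. Conditionally on a run
started from the other $p-1$ columns, the remaining column follows a rank-one
instance of (\ref{eqUpdate}) with modified coefficients. It is therefore enough to
compare rank-one runs from vectors $w$ and $w'$, for arbitrary coefficients.

Start a rank-two run $W_k$ at $[w\ \ w']$. By (\ref{eqKey}) it carries rank-one runs
$w_k$ from all the points $w\cos\theta+w'\sin\theta$. Fix an event for $w_{2m}w_{2m}^T$,
and let $h_k(w_k)$ be its conditional probability at time $k$. This martingale lies in
$[0,1]$, so its total variance is at most $1/4$. Gaussian noise then forces
\[
  \sum_{k<2m}\E\norm{\nabla h_k(w_k)}^2\le\tfrac14 .
\]
Hence $h_k$ is nearly flat at most of the points the runs visit.

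That alone would be consistent with two clusters separated by a barrier. The power
iteration rules this out. At every time the runs lie on one ellipse, and their
angles are the image of the initial angles under a linear map. Such an image of the
uniform law is \emph{unimodal}, however ill-conditioned the map is. A function that is
flat on average under a unimodal law is nearly constant under it. So the probability
of the event barely depends on $\theta$.

\section{Application Examples}
\subsection{Partially Observed Systems}
For a time-invariant model, Condition~\ref{condTrace} holds exactly when
$(\alpha A,H)$ is detectable~\cite{am}, and we can take $K=\max(1,\tr P_\infty)$. The
number of unstable directions may exceed $p$.

\begin{corollary}\label{corStat}
In this case $\hat P_k$ has a unique stationary law $\nu$. From any start, its law is
within $2p\,(2+\tr\hat P_0/(16K))\,2^{-k/\tau}$ of $\nu$ in total variation.
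\end{corollary}

\subsection{Fully Observed Systems}
Suppose that, in the original coordinates, $H_k=I$, $\Gamma_k=\gamma^2I$,
$Q_k=\sigma^2I$ and $\norm{A_k}\le a$. Then Condition~\ref{condFull} holds with
$K=\max(1,\alpha^2a^2\gamma^2/\sigma^2)$. The bound depends on neither the dimension
nor the initial ensemble.

\subsection{Online Regression with Drift}
Let $x_k$ be a weight vector with $A_k=\rho I$, where $0<\rho<1$, and let $\alpha=1$.
Let $H_k$ be any fixed sequence of feature rows. Then $P_{k+1}\preceq\rho^2(P_k+I)$, so
Condition~\ref{condTrace} holds with $K=n/(1-\rho^2)$. The features need not be bounded,
stationary or persistently exciting.

\subsection{Discussion}
Theorem~\ref{thmMain} says that the reported uncertainty stops depending on the
initial ensemble. It does not say that this uncertainty is accurate. Our proofs do
not cover perturbed-observation filters, localization, singular model noise, nonlinear
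dynamics or continuous time. We also do not know whether the squared logarithm in
$\tau$ is needed.

\section{Conclusion}
Whenever the exact Kalman covariance stays bounded, the covariance of a square-root
filter of any size forgets its initial value in polynomial time. We determined the
worst-case time up to logarithmic factors. The mechanism is that the normalizing
factors of the filter act linearly on its smaller sub-filters. Determinants of the
same linear maps control the stability of the mean.

\appendix
\section{Negative Results}
All three examples have $\alpha=1$.

\paragraph{Unbounded Covariance}
Let $n=p=1$, $A=2$ and $S=0$. In (\ref{eqUpdate}), $2^{-k}Y_k$ converges to
$\mathcal N(Y_0,4/3)$. So $\hat P_k$ never forgets $\hat P_0$.

\paragraph{No Model Noise}
Let $n=2$, $p=1$, $A=2I$ and $S=I$, and omit the noise. The covariance stays bounded,
but its column space never moves.

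\paragraph{An Unstable Mean}
Let $n=10p$, $A=2I$, $S=I$ and $\hat P_0=0$. Condition~\ref{condFull} holds with $K=4$,
so the covariance forgets. Since $\hat P_k\preceq4I$, we have $\E\tr\tilde P_k\le5n$.
Since $\tilde P_k$ has rank at most $p$, concavity gives
$\E\log\det(I+\tilde P_k)\le p\log51$. Therefore
\[
  \E\log\norm{M_{k-1}\cdots M_0}\ge\frac1n\sum_{i<k}\E\log\det M_i
  \ge k\big(\log2-\tfrac1{10}\log51\big)>0.29\,k .
\]
Thus the mean, unlike the covariance, cannot be stable at every ensemble size.

\section{Comparison with Other Results}
\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
Analysis & Model & Ensemble size & Forgetting time\\\hline
\cite{bdm,survey} & linear, continuous time & larger than $n$ & finite\\
\cite{tmk} & nonlinear, energy condition & any & finite, not explicit\\
Theorem~\ref{thmMain} & linear, time-varying & any & $\tilde O(pK)$\\
Theorem~\ref{thmLower} & linear, time-invariant & any & $\Omega(pK)$ in the worst case\\\hline
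\end{tabular}
\end{center}

\section{Proofs of Main Results}\label{appMain}
\subsection{Definitions}
We will vary the number of columns while keeping the coefficients fixed.

\begin{definition}[Chain]
Given matrices $B_k$ and $\Sigma_k\succeq0$, let
$F_k(X)=B_kX(I+\Sigma_kX)^{-1}B_k^T$ for $X\succeq0$. A \emph{$(B,\Sigma)$-chain of rank
$r$} is a sequence $X_k=Y_kY_k^T$, with $Y_k\in\R^{n\times r}$ adapted to a filtration
$\F_k$, such that
\[
  \tilde X_k=(Y_k+G_k)(Y_k+G_k)^T,\qquad X_{k+1}=F_k(\tilde X_k).
\]
Here $G_k$ is a standard normal matrix, $\F_{k+1}$-measurable and independent of $\F_k$.
The factor $Y_k$ is \emph{standard} if it follows (\ref{eqUpdate}) exactly.
\end{definition}

Two factors of $X_k$ differ by an orthogonal matrix, so the law of the sequence
$(X_k,\tilde X_k)$ depends only on $r$, $X_0$ and the coefficients. A chain of rank $0$
is zero. The \emph{filter coefficients} are $B_k=\alpha A_k$ and $\Sigma_k=S_k/p$. For
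these, $p\hat P_k$ is a chain of rank $p$, with $\tilde X_k=p\tilde P_k$.

\subsection{Preliminaries}
The next four lemmas are proved in Appendix~\ref{appLemmas}. The first two hold for
arbitrary coefficients.

\begin{lemma}[Hidden Power Iteration]\label{lemSub}
Let $Y_k$ be a standard factor of rank $r$, and $L_k=T_{k-1}\cdots T_0$. For a fixed
$V_0\in\R^{r\times s}$ with orthonormal columns, put
$V_{k+1}=T_kV_k(V_k^TT_k^2V_k)^{-1/2}$. Then $V_k$ is an orthonormal basis for the column
space of $L_kV_0$, and $Y_kV_k$ is a standard factor of rank $s$ with the same
coefficients. Moreover
\[
  \det(V_0^TL_k^TL_kV_0)=\prod_{i<k}\det\big(I+(Z_iV_i)^T\Sigma_i(Z_iV_i)\big).
\]
\end{lemma}

\begin{lemma}[Splitting]\label{lemSplit}
Let $C_k$ be a $(B,\Sigma)$-chain of rank $r$, and put
\[
  B_k'=B_k(I+\tilde C_k\Sigma_k)^{-1},\qquad \Sigma_k'=\Sigma_k(I+\tilde C_k\Sigma_k)^{-1}\succeq0 .
\]
Given the whole path of this chain, run a $(B',\Sigma')$-chain $D_k$ of rank $s$ with
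independent noise. Then $C_k+D_k$ is a $(B,\Sigma)$-chain of rank $r+s$, and
\[
  \det\big(I+\Sigma_k(\tilde C_k+\tilde D_k)\big)=\det(I+\Sigma_k\tilde C_k)\det(I+\Sigma_k'\tilde D_k).
\]
\end{lemma}

\begin{lemma}[Moments]\label{lemMoment}
Assume Condition~\ref{condTrace}. A chain of rank $r\ge p$ with the filter coefficients
satisfies, for $k\ge j$,
\[
  \E[\tr X_k\mid\F_j]\le rK+2Ke^{-(k-j)/(2K)}\tr X_j .
\]
If $X_0=0$, then $\E X_k\preceq rP_k$.
\end{lemma}

For invertible $L\in\R^{2\times2}$, let $\mu_L$ be the law of the angle, modulo $\pi$, of
$Lv$ when $v$ is uniform on the unit circle.

\begin{lemma}[Unimodality]\label{lemCircle}
If $f$ is $\pi$-periodic and $C^1$, and $\theta,\theta'$ are independent with law
$\mu_L$, then $\E|f(\theta)-f(\theta')|\le\pi\,\E|f'(\theta)|$.
\end{lemma}

\subsection{Main Proofs}
We prove Theorem~\ref{thmMain} in three steps: forgetting at rank one, contraction
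for ensembles that differ in one column, and a sum over columns. We then treat the
stationary law and the mean.

\begin{lemma}[Rank-One Forgetting]\label{lemOne}
Fix arbitrary deterministic coefficients and integers $m,J\ge1$. Let $w_k$ and $w_k'$ be
standard factors of rank one. Let $W_k$ be a standard factor of rank two with
$W_0=[w_0\ \ w_0']$, and put $R^2=\frac1m\sum_{k=m}^{2m-1}\E\norm{W_k}^2$. Then
\[
  \tv\big(w_{2m}w_{2m}^T,\,w_{2m}'w_{2m}'^{\,T}\big)\le\frac{\pi JR}{\sqrt m}+\big(2+\norm{W_0}\big)2^{-J/2}.
\]
\end{lemma}

\begin{proof}
Fix an even measurable $u:\R^n\to[0,1]$. Define $h_{2m}=u$ and, for $k<2m$,
\[
  \tilde h_k(z)=h_{k+1}\Big(B_kz\big/\sqrt{1+z^T\Sigma_kz}\Big),\qquad
  h_k(w)=\E\,\tilde h_k(w+g),\quad g\sim\mathcal N(0,I).
\]
For $k<2m$ the function $h_k$ is even and smooth. We must bound $|h_0(w_0)-h_0(w_0')|$.

\emph{The martingale.} We have $\nabla h_k(w)=\E[g\,\tilde h_k(w+g)]$. The coordinates of
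$g$ are centered and orthonormal, so Bessel's inequality gives
$\norm{\nabla h_k(w)}^2\le\Var\tilde h_k(w+g)$. Along a rank-one run from any start,
$h_k(w_k)$ is a martingale in $[0,1]$, and this variance is the conditional variance of
its next increment. Hence
\begin{equation}\label{eqEnergy}
  \sum_{k<2m}\E\norm{\nabla h_k(w_k)}^2\le\Var u(w_{2m})\le\tfrac14 .
\end{equation}

\emph{Averaging over angles.} Write $e(\theta)=(\cos\theta,\sin\theta)^T$ and
$f_k(\theta)=h_k(W_ke(\theta))$. These functions are $\pi$-periodic, with
$|f_k'(\theta)|\le\norm{W_k}\,\norm{\nabla h_k(W_ke(\theta))}$. Our target is
$|f_0(0)-f_0(\pi/2)|$.

Let $\theta_k$ be the angle of $L_ke(\theta)$. By Lemma~\ref{lemSub}, $W_ke(\theta_k)$ is a
rank-one run from $W_0e(\theta)$. Thus $f_0(\theta)=\E f_k(\theta_k)$ for each fixed
$\theta$. Now draw $\theta,\theta'$ independently from some $\mu_L$, independently of the
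noise. Given the noise, $f_k$ and $L_k$ are fixed, and $\theta_k,\theta_k'$ are independent
with law $\mu_{L_kL}$. By Lemma~\ref{lemCircle}, for every $k<2m$,
\[
  \E|f_0(\theta)-f_0(\theta')|\le\E|f_k(\theta_k)-f_k(\theta_k')|
  \le\pi\,\E\big[\norm{W_k}\,\norm{\nabla h_k(W_ke(\theta_k))}\big].
\]
Average over $m\le k<2m$, and apply Cauchy--Schwarz and (\ref{eqEnergy}). For every $L$,
\begin{equation}\label{eqAverage}
  \int\big|f_0-\mu_L(f_0)\big|\,d\mu_L\le\delta:=\frac{\pi R}{2\sqrt m}.
\end{equation}

\emph{From averages to endpoints.} Let $\mu_j=\mu_{\diag(1,2^j)}$. Under $\mu_j$, $\tan\theta$
is Cauchy with scale $2^j$. The density of $\mu_{j+1}$ with respect to $\mu_j$ therefore
lies in $[1/2,2]$, and (\ref{eqAverage}) gives
\[
  |\mu_{j+1}(f_0)-\mu_j(f_0)|
  =\Big|\int\big(f_0-\mu_j(f_0)\big)\Big(\frac{d\mu_{j+1}}{d\mu_j}-1\Big)d\mu_j\Big|\le\delta .
\]
So $|\mu_J(f_0)-\mu_{-J}(f_0)|\le2J\delta$. By (\ref{eqEnergy}), $\norm{\nabla h_0}\le1/2$
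everywhere, so $f_0$ is $\norm{W_0}/2$-Lipschitz. Under $\mu_{-J}$, the angle is within
$2^{-J/2}$ of $0$ except with probability at most $2^{-J/2}$. Hence
\[
  |\mu_{-J}(f_0)-f_0(0)|\le\big(1+\norm{W_0}/2\big)2^{-J/2}.
\]
The same bound holds for $|\mu_J(f_0)-f_0(\pi/2)|$. Adding the three bounds proves the lemma.
\end{proof}

From now on we use the filter coefficients, and set
\[
  N=pK,\qquad J=\lceil12+\log_2N\rceil,\qquad m=\lceil632NJ^2\rceil .
\]
These choices give $2m\le\tau$ and $2Ke^{-m/(2K)}\le1/16$. They also give
\begin{equation}\label{eqNumbers}
  \pi J\sqrt{4N/m}+\big(2+\sqrt{32N}\big)2^{-J/2}\le\tfrac14+\tfrac18=\tfrac38 .
\end{equation}

An \emph{exchange} is a triple $(C,D,D')$ of positive semidefinite matrices with ranks
at most $p-1$, $1$ and $1$. It represents the two states $C+D$ and $C+D'$. We advance an
exchange from time $j$ to time $j+2m$ as follows. Run a chain of rank $p-1$ from $C$.
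Given its path, consider the rank-one $(B',\Sigma')$-chains from $D$ and $D'$, and draw
their final values from a maximal coupling. The result is again an exchange. By
Lemma~\ref{lemSplit}, each represented state has made $2m$ steps of the rank-$p$ chain.

Let $\mathcal V=\tr(C+D+D')$. Define the \emph{cost} of an exchange as
$d=\mathbf 1\{D\ne D'\}\,(1+\mathcal V/(16N))$ under Condition~\ref{condTrace}, and as
$d=\mathbf 1\{D\ne D'\}$ under Condition~\ref{condFull}.

\begin{lemma}[Exchange Contraction]\label{lemExchange}
Under Condition~\ref{condTrace}, the cost $d^+$ of the advanced exchange satisfies
$\E d^+\le d/2$. The same holds under Condition~\ref{condFull} if $\tr D,\tr D'\le N$, and
then the advanced exchange also satisfies these trace bounds.
\end{lemma}

\begin{proof}
If $D=D'$, then $d^+=0$. Otherwise write $D=ww^T$ and $D'=w'w'^T$, and let $\varepsilon$ be
the probability that the coupled values differ. Given the path from $C$, let $W_k$ be a
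standard rank-two factor for $(B',\Sigma')$, started at $W_j=[w\ \ w']$. Apply
Lemma~\ref{lemOne} conditionally on that path, and then Jensen's inequality:
\[
  \varepsilon\le\frac{\pi JR}{\sqrt m}+(2+\norm{W_j})2^{-J/2},\qquad
  R^2=\frac1m\sum_{k=j+m}^{j+2m-1}\E\norm{W_k}^2 .
\]
The expectations are now unconditional. By Lemma~\ref{lemSplit}, $C_k+W_kW_k^T$ is a chain
of rank $p+1$, with initial trace $\mathcal V$.

Under Condition~\ref{condFull}, $F_k(X)\preceq B_k\Sigma_k^{-1}B_k^T\preceq NI$ for all
$X\succeq0$. This gives the new trace bounds and $R^2\le N$. Also $\norm{W_j}^2\le2N$. So
$\varepsilon\le3/8$ by (\ref{eqNumbers}).

Under Condition~\ref{condTrace}, apply Lemma~\ref{lemMoment} to both represented states. This
gives $\E\mathcal V^+\le2N+\mathcal V/8$, and hence
\[
  \E d^+\le\varepsilon+\frac{\E\mathcal V^+}{16N}\le\varepsilon+\frac d8 .
\]
If $\mathcal V>32N$, then $\varepsilon\le1\le d/3$. Otherwise $\norm{W_j}^2\le32N$, and
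Lemma~\ref{lemMoment} gives $R^2\le(p+1)K+\mathcal V/16\le4N$. Then
$\varepsilon\le3/8\le3d/8$ by (\ref{eqNumbers}). In both cases $\E d^+\le d/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
Assume Condition~\ref{condTrace}. Replace the columns of $Y_0$ by those of $Y_0'$ one at a
time. Each replacement is an exchange with $\mathcal V\le p(\tr\hat P_0+\tr\hat P_0')$, so
its cost is at most $c_0$. By Lemma~\ref{lemExchange}, the chains from its two states are
within $c_02^{-i}$ in total variation at time $2mi$. This distance does not increase with
time. By the triangle inequality,
\[
  \tv(\hat P_k,\hat P_k')\le p\,c_0\,2^{-\lfloor k/(2m)\rfloor}\le2p\,c_0\,2^{-k/\tau}.
\]
Under Condition~\ref{condFull}, first run both filters for one step, after which all columns
have squared norm at most $N$. The same argument, conditionally on that step, gives the bound
$p\,2^{-\lfloor(k-1)/(2m)\rfloor}\le2p\,2^{-k/\tau}$.
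\end{proof}

\begin{proof}[Proof of Corollary~\ref{corStat}]
Start from $\hat P_0=0$. By Lemma~\ref{lemMoment}, $\E\tr\hat P_j\le K$ for all $j$. Apply
Theorem~\ref{thmMain} with a second start distributed as $\hat P_j$. This gives
$\tv(\hat P_k,\hat P_{k+j})\le4p\,2^{-k/\tau}$. The laws therefore converge in total
variation to some $\nu$, which is stationary and has expected trace at most $K$. Drawing the
second start from $\nu$ gives the stated bound, and with it uniqueness.
\end{proof}

For the mean we add two auxiliary columns to the filter. They are driven by the matrices
$\alpha M_k$, and their growth can be read from a ratio of determinants. We take two columns
because $\log\norm\cdot$ is subharmonic in the plane.

\begin{lemma}[Growth Bound]\label{lemGrowth}
In the setting of Theorem~\ref{thmMean}, fix $\ell\ge1$ and put
$U_i=\log^+\norm{\alpha^\ell M_{(i+1)\ell-1}\cdots M_{i\ell}}$. If $\hat P_0=0$, then for all $t\ge1$,
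\[
  \frac1t\sum_{i<t}\E U_i\le\frac{\ell\,\mathcal I}{p}+c,\qquad c=\tfrac12\log\big(1+(p+2)(K+n)\big).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lemSplit} to $C_k=p\hat P_k$, so that $B_k'=\alpha M_k$. Let $W_k$ be a standard
rank-two factor for $(B',\Sigma')$ with $W_0=0$. Let $Z_k$ and $T_k$ be its matrices in
(\ref{eqUpdate}), and put $\Delta_k=\log\det T_k$. Since $T_k\succeq I$, we have
$0\le\log\norm{T_k}\le\Delta_k$.

\emph{Growth is bounded by determinants.} Condition on the path of the filter, and write $\E'$
for the conditional expectation. Fix $j<k$, and suppose $\Pi=B_{k-1}'\cdots B_j'\ne0$. Choose a
unit vector $b_k$ with $\norm{\Pi^Tb_k}=\norm\Pi$, and let $b_i=B_i'^{\,T}b_{i+1}$ for $j\le i<k$.

In $\R^2$, the average of $\log\norm{x+y}$ over the circle $\norm y=\rho$ is
$\log\max(\norm x,\rho)$. For $g\sim\mathcal N(0,I_2)$ we have
$\E\log\norm g=(\log2-\gamma_{\mathrm{Euler}})/2>0$. Hence for $\sigma>0$,
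\[
  \E\log\norm{x+\sigma g}\ge\max(\log\norm x,\log\sigma).
\]
Now $Z_i^Tb_i$ is $W_i^Tb_i$ plus an independent $\mathcal N(0,\norm{b_i}^2I_2)$ vector, and
$W_{i+1}^Tb_{i+1}=T_i^{-1}Z_i^Tb_i$. Therefore
\[
  \E'\log\norm{Z_j^Tb_j}\ge\log\norm\Pi,\qquad
  \E'\log\norm{Z_{i+1}^Tb_{i+1}}\ge\E'\log\norm{Z_i^Tb_i}-\E'\Delta_i .
\]
Summing, and using Jensen's inequality on the last term, gives
\[
  \log^+\norm\Pi\le\sum_{i=j}^{k-1}\E'\Delta_i+\tfrac12\log\big(1+\E'\norm{Z_k}_F^2\big).
\]
We may write $\log^+$, and include the case $\Pi=0$, because the right side is nonnegative.
Lemma~\ref{lemMoment} at rank $p+2$ gives $\E\norm{Z_k}_F^2\le(p+2)(K+n)$. Thus
\begin{equation}\label{eqBlocks}
  \sum_{i<t}\E U_i\le\sum_{k<t\ell}\E\Delta_k+tc .
\end{equation}

\emph{The last two columns contribute at most their share.} For the rank-$s$ chain started at
zero, let $\mathcal L_s=\E\sum_{k<t\ell}\log\det(I+\Sigma\tilde X_k)$. By Lemma~\ref{lemSplit},
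\[
  \sum_{k<t\ell}\E\Delta_k=\tfrac12(\mathcal L_{p+2}-\mathcal L_p).
\]
Apply Lemma~\ref{lemSub} to a standard factor of rank $p+2$ started at zero, with $V_0$ made of
coordinate vectors. It shows that every $s\times s$ principal minor of $L_{t\ell}^TL_{t\ell}$ has
expected logarithm $\mathcal L_s$. The logarithm of a principal minor of a positive definite matrix
is a submodular function of its index set; this is the Hadamard--Fischer inequality (compare the
averaging arguments in~\cite{ct}). So $\mathcal L_{s+1}+\mathcal L_{s-1}\le2\mathcal L_s$ for
$1\le s\le p+1$. Since $\mathcal L_0=0$, it follows that
$\mathcal L_{p+2}\le\frac{p+2}{p}\mathcal L_p$, and the sum above is at most $\mathcal L_p/p$.

Finally, $\E\tilde P_k\preceq P_\infty+I$ by Lemma~\ref{lemMoment}. Concavity of $\log\det$ gives
$\mathcal L_p\le t\ell\,\mathcal I$. Substitute this into (\ref{eqBlocks}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMean}]
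By Corollary~\ref{corStat}, the law of $U_i$ converges in total variation to that of $U_0$ under
the stationary start. As $U_i\ge0$, truncation and Lemma~\ref{lemGrowth} give
$\E_\nu U_0\le\ell\mathcal I/p+c$. The same corollary shows that the stationary sequence $(U_i)$ is
mixing. By the ergodic theorem, $t^{-1}\sum_{i<t}U_i\to\E_\nu U_0$ almost surely. This is a tail
event, so by Corollary~\ref{corStat} it has probability one from every start.

Next, $(I+\tilde P_kS)^{-1}=I-\tilde P_kS^{1/2}(I+S^{1/2}\tilde P_kS^{1/2})^{-1}S^{1/2}$. Hence
$\norm{M_k}\le\norm A(1+\norm{\tilde P_k}\norm S)$, which has bounded expectation by
Lemma~\ref{lemMoment}. By Borel--Cantelli, $\norm{M_k}\le k^2$ eventually. Split
$M_{k-1}\cdots M_j$ into full blocks and at most $2\ell$ other factors. We obtain
\[
  \limsup_k\frac1k\log\norm{M_{k-1}\cdots M_j}\le\frac{\mathcal I}p+\frac c\ell-\log\alpha .
\]
Letting $\ell\to\infty$ proves the first claim.

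For the second, we use Goldstein's theorem~\cite{goldstein}: two random sequences in a Polish space
whose laws agree on tail events can be coupled to coincide eventually. By Theorem~\ref{thmMain}, it
applies to the sequences $(\hat P_k,\tilde P_k)$ of the two runs. The noise added to the mean is
independent of these sequences, and we give both runs the same such noise. After the coupling time,
$\bar x_{k+1}-\bar x_{k+1}'=M_k(\bar x_k-\bar x_k')$. The first claim holds for all $j$
simultaneously, so this difference decays exponentially.
\end{proof}

\section{Proofs of Lemmas}\label{appLemmas}
\begin{proof}[Proof of Lemma~\ref{lemSub}]
By induction, $V_k$ is $\F_k$-measurable with orthonormal columns. So $G_kV_k$ is standard normal and
independent of $\F_k$, and $Z_kV_k=Y_kV_k+G_kV_k$. Put
\[
  \hat T_k=(V_k^TT_k^2V_k)^{1/2}=\big(I+(Z_kV_k)^T\Sigma_k(Z_kV_k)\big)^{1/2}.
\]
Then $Y_{k+1}V_{k+1}=B_k(Z_kV_k)\hat T_k^{-1}$, which is (\ref{eqUpdate}). Also
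$T_kV_k=V_{k+1}\hat T_k$, so $L_kV_0=V_k\hat T_{k-1}\cdots\hat T_0$. This gives both the column space
and the determinant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemSplit}]
Drop the index $k$, and write $C,D$ for $\tilde C_k,\tilde D_k$. We have
\[
  \Sigma'=(I+\Sigma C)^{-1}\Sigma=\Sigma^{1/2}(I+\Sigma^{1/2}C\Sigma^{1/2})^{-1}\Sigma^{1/2}\succeq0 .
\]
Thus $I+\Sigma(C+D)=(I+\Sigma C)(I+\Sigma'D)$, which gives the determinant identity. Using
$C(I+\Sigma C)^{-1}=(I+C\Sigma)^{-1}C$, we also get
\begin{align*}
  (C+D)\big(I+\Sigma(C+D)\big)^{-1}-C(I+\Sigma C)^{-1}
  &=(I+C\Sigma)^{-1}D\big(I+\Sigma(C+D)\big)^{-1}\\
  &=(I+C\Sigma)^{-1}D(I+\Sigma'D)^{-1}(I+\Sigma C)^{-1}.
\end{align*}
Multiplying by $B$ on the left and $B^T$ on the right yields
$F_k(\tilde C_k+\tilde D_k)=C_{k+1}+D_{k+1}$. Placing the two factors side by side, and likewise the
two noises, gives a chain of rank $r+s$.
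\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemMoment}]
For $X\succeq0$ and $v\in\R^n$,
\[
  v^TX(I+\Sigma_kX)^{-1}v=\min_u\big\{(v-\Sigma_ku)^TX(v-\Sigma_ku)+u^T\Sigma_ku\big\},
\]
with minimizer $u=X(I+\Sigma_kX)^{-1}v$. For general $X$, insert instead the minimizer that belongs to
$X^*=p(P_k+I)$. This gives
\[
  F_k(X)\preceq\Theta_kX\Theta_k^T+p\,\Omega_k,\qquad\Theta_k=B_k\big(I+(P_k+I)S_k\big)^{-1},
\]
where $\Omega_k\succeq0$ does not depend on $X$, and equality holds at $X^*$. Since $F_k(X^*)=pP_{k+1}$,
we have $\Omega_k=P_{k+1}-\Theta_k(P_k+I)\Theta_k^T$. Using $r\ge p$,
\[
  \E[X_{k+1}\mid\F_k]\preceq\Theta_k(X_k+rI)\Theta_k^T+r\Omega_k=rP_{k+1}+\Theta_k(X_k-rP_k)\Theta_k^T .
\]
With $\Theta=\Theta_{k-1}\cdots\Theta_j$, iteration gives $\E[X_k\mid\F_j]\preceq rP_k+\Theta X_j\Theta^T$.

It remains to bound $\Theta$. From $\Omega_i\succeq0$ and $\norm{P_{i+1}}\le K$,
\[
  \Theta_i(P_i+I)\Theta_i^T\preceq P_{i+1}\preceq\tfrac K{K+1}(P_{i+1}+I).
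\]
Hence $\Theta\Theta^T\preceq\Theta(P_j+I)\Theta^T\preceq(\frac K{K+1})^{k-j}(P_k+I)$, and so
$\norm\Theta^2\le2Ke^{-(k-j)/(2K)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemCircle}]
Let $s_1\ge s_2$ be the singular values of $L$, and measure angles from its top left singular vector.
On $[-\pi/2,\pi/2]$ the density $\rho$ of $\mu_L$ is proportional to
$(s_1^{-2}\cos^2\theta+s_2^{-2}\sin^2\theta)^{-1}$. This is nonincreasing in $|\theta|$. Therefore
\[
  \int_0^{\pi/2}|f(\theta)-f(0)|\rho(\theta)\,d\theta
  \le\int_0^{\pi/2}|f'(s)|\int_s^{\pi/2}\rho(\theta)\,d\theta\,ds
  \le\frac\pi2\int_0^{\pi/2}|f'(s)|\rho(s)\,ds .
\]
The negative half is the same, so $\E|f(\theta)-f(0)|\le\frac\pi2\E|f'(\theta)|$. The triangle inequality
finishes the proof.
\end{proof}

\section{Lower Bound on the Forgetting Time}\label{appLower}
We build a model in which $p-1$ directions are always tracked, and two equal directions compete for the
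last column.

\begin{theorem}\label{thmLower}
For every $p\ge1$ and $K\ge192p$, there is a time-invariant model with $n=p+1$ and $\alpha=1$ that
satisfies both conditions with parameter $K$, and there are two initial covariances of trace at most $K$,
such that $\tv(\hat P_k,\hat P_k')>1/2$ for all $k\le pK/180$.
\end{theorem}

\begin{proof}
Let $\kappa=K/3\ge64p$. For a large $t$, set
\[
  D=\diag(\sqrt\kappa\,I_{p-1},\sqrt{p\kappa}\,I_2),\qquad\Lambda=\diag(t^2I_{p-1},tI_2),\qquad
  A=D\Lambda,\qquad S=p\Lambda^2 .
\]
Then $P_k\preceq AS^{-1}A^T=D^2/p$, which has trace at most $K$. So both conditions hold. For a unit vector
$\omega$ in the plane of the last two coordinates, let $X(\omega)=D(I-\omega\omega^T)D$. Our two starts are
$p\hat P_0=X(e_{p+1})$ and $p\hat P_0'=X(e_p)$.

\emph{The limit $t\to\infty$.} We have
\[
  F(ZZ^T)=D\,\big[\Lambda Z(I+Z^T\Lambda^2Z)^{-1}Z^T\Lambda\big]\,D .
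\]
Suppose $Z$ has rank $p$, and the normal $z$ to its column space has a nonzero projection on the last plane.
Let $\omega$ be the direction of that projection. The kernel of the bracketed matrix is spanned by
$\Lambda^{-1}z$, whose direction tends to $\omega$. Its other eigenvalues tend to $1$. So
$F(ZZ^T)\to X(\omega)$, locally uniformly on this open set of matrices $Z$, which has full measure. The law of
$\tilde X_k$ is weakly continuous in $X_k$. By induction and the extended continuous mapping theorem, for each
fixed $k$ the law of $X_k$ converges weakly to that of the limit chain $X(\omega_k)$.

\emph{The limit chain.} Its transition commutes with rotations and reflections of the last plane. Hence the
angle $\theta_k$ from $e_{p+1}$ to $\omega_k$, modulo $\pi$, is a random walk with symmetric increments $\delta$.
To bound them, take $\omega=e_{p+1}$ and let $D_0$ be the leading $p\times p$ block of $D$. Then
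\[
  Z=\begin{bmatrix}D_0+G\\ g^T\end{bmatrix},\qquad|\tan\delta|=|g^T(D_0+G)^{-1}e_p|,
\]
with $G\in\R^{p\times p}$ and $g\in\R^p$ independent and standard normal. If $\norm G\le\sqrt\kappa/2$, then
\[
  \norm{(D_0+G)^{-1}e_p}=\norm{(I+D_0^{-1}G)^{-1}D_0^{-1}e_p}\le2/\sqrt{p\kappa}.
\]
The bound $\Pr(\norm G>2\sqrt p+s)\le e^{-s^2/2}$ of~\cite{ds}, with $s=\sqrt\kappa/4$, shows that the opposite
event has probability at most $e^{-\kappa/32}$. Moreover
$p\kappa e^{-\kappa/32}\le\kappa^2e^{-\kappa/32}/64<9$. So $\E\sin^2\delta\le13/(p\kappa)$, and
$\E\cos2\delta\ge1-26/(p\kappa)$.

\emph{A test function.} Let $\psi(X)$ be $(X_{pp}-X_{p+1,p+1})/(p\kappa)$, clipped to $[-1,1]$. It is bounded and
continuous, and $\psi(X(\omega_k))=\cos2\theta_k$. From the two starts, its expectations in the limit chain are
$\pm(\E\cos2\delta)^k$. For $k=\lfloor p\kappa/60\rfloor=\lfloor pK/180\rfloor$ we conclude that
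\[
  \liminf_{t\to\infty}\tv(\hat P_k,\hat P_k')\ge1-\frac{26k}{p\kappa}>\frac12 .
\]
Fix a sufficiently large $t$. The distance is nonincreasing in $k$, so the bound also holds at all earlier times.
\end{proof}

\end{document}
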